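\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A note on the flatness of projective priors for which RED is a gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence of regularization by denoising (RED) has been studied by supposing either that the denoiser is a projection onto a model set or that it is a gradient field. We ask which models allow both. We show that the range of a locally Lipschitz idempotent gradient field is locally affine on a dense open subset, and wherever it is a topological manifold. Hence the only admissible algebraic sets or manifolds without boundary are affine subspaces, although non-convex admissible models exist. For models that are graphs over their measurements, we also bound from below the distance between a projection and any continuous gradient field, in terms of the curvature of the model.
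\end{abstract}

\section{Introduction}

Let $\hat x$ be an unknown element of a low-dimensional model set $\Sigma\subset\bR^N$, observed through
\begin{equation}
y=A\hat x+e,
\end{equation}
with a matrix $A\in\bR^{m\times N}$ and a noise $e\in\bR^m$. Given a denoiser $P$ and $\mu,\lambda>0$, the RED algorithm~\cite{romano} estimates $\hat x$ with the iterations
\begin{equation}\label{eq:RED}
x_{n+1}=x_n-\mu A^T(Ax_n-y)-\lambda(x_n-P(x_n)).
\end{equation}

Two kinds of hypotheses on $P$ are used to analyze such schemes without convexity. The first is that $P$ is a \emph{projection} onto $\Sigma$ with a restricted Lipschitz property. Together with a restricted isometry condition on $A$, it gives linear recovery for projected gradient descent~\cite{TAG,JTA} and, for nearly orthogonal projections, for the modified RED algorithm of Traonmilin and Aujol~\cite{TA}. Networks are trained to be idempotent so that they behave like projections~\cite{shocher,JTA}. The second is that $P$ is \emph{conservative}: $I-P=\nabla g$ for some function $g$. This is exactly the condition for~\eqref{eq:RED} to be a gradient descent~\cite{reehorst}, the objective being $\frac\mu2\|Ax-y\|_2^2+\lambda g(x)$. It can be built into the architecture, and it leads to convergence to critical points when $\nabla g$ is Lipschitz~\cite{potential,hurault,annealed}.

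The second hypothesis is mentioned in~\cite[Section 4]{TA} as a way to obtain convergence of~\eqref{eq:RED} for a projection in the non-convex setting. This suggests a question that we have not seen in the literature: \emph{which model sets have a projection that is a Lipschitz gradient field?}

We show that they cannot be curved. With no assumption on $\Sigma$, the model must be locally affine around a dense set of points, and around every point where it is a topological manifold. Above these affine pieces, $P$ is an affine map (Theorem~\ref{th:main}). This rules out sparse vectors, low-rank matrices and the ranges of non-affine generative embeddings. Enlarging the model is costly: if it contains the $1$-sparse vectors, its identification needs $N/\beta^2$ measurements, where $\beta$ is the restricted Lipschitz constant (Corollary~\ref{cor:meas}). For models that are graphs over their measurements, we give a quantitative version that allows approximate projections and needs only continuity of the gradient field (Theorem~\ref{th:approx}).

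The obstructions that we know of make a further assumption on $P$ and conclude that $\Sigma$ is convex. This is the case when $P$ is an everywhere single-valued orthogonal projection (the Bunt--Motzkin theorem, see~\cite{BC}) or is demicontractive~\cite{redpro}. In our setting convexity is false, even for Lipschitz constants arbitrarily close to $1$ (Proposition~\ref{prop:example}). The closest mathematical works concern gradient maps of low rank, which are constant along affine pieces. This is classical for smooth maps~\cite{HN}, and was extended to continuous gradients in the plane by Korobkov~\cite{korobkov} and to Sobolev gradients by Jerrard and Pakzad~\cite{JP}. We use the latter result. It describes the level sets of a gradient map, whose range may be curved and singular. Our task is to derive regularity, and then flatness, of the range from idempotence.

\section{Notations}

The first two definitions are those of~\cite{TAG,TA}, for single-valued maps.

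\begin{definition}[Restricted isometry constant]
The restricted isometry constant (RIC) $\delta_\Sigma(\mu A^TA)$ is the least $\delta$ such that $\|(I-\mu A^TA)v\|_2\le\delta\|v\|_2$ for every $v\in\Sigma-\Sigma$.
\end{definition}

\begin{definition}[Generalized projection, restricted Lipschitz constant]
A generalized projection onto $\Sigma$ is a map $P:\bR^N\to\Sigma$. Its restricted Lipschitz constant $\beta_\Sigma(P)$ is the least $\beta$ such that $\|P(z)-x\|_2\le\beta\|z-x\|_2$ for every $z\in\bR^N$ and $x\in\Sigma$.
\end{definition}

If $\delta_\Sigma(\mu A^TA)<1$, then $A$ is injective on $\Sigma$. If $\beta_\Sigma(P)<\infty$, then $P$ fixes every point of $\Sigma$.

\begin{definition}[Conservative projection]
A conservative projection onto $\Sigma$ is a generalized projection $P$ that fixes every point of $\Sigma$ and satisfies $P=\nabla\phi$ for some $\phi\in C^1(\bR^N)$.
\end{definition}

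Equivalently, $P$ is a continuous gradient field with $P\circ P=P$ and range $\Sigma$. The set $\Sigma$ is then closed and connected, and $I-P=\nabla g$ for $g=\frac12\|\cdot\|_2^2-\phi$.

We write $B(p,r)$ for an open ball, $J_P$ for the Jacobian of $P$ and $(e_i)$ for the canonical basis. A locally Lipschitz gradient field has a symmetric Jacobian almost everywhere (a.e.). A \emph{$d$-plane} is an affine subspace $M$ of dimension $d$, and $P_M^\perp$ is the orthogonal projection onto it. We say that $d$-planes converge to $p+V$ if they can be written $a_n+V_n$ with $a_n\to p$ and $P^\perp_{V_n}\to P^\perp_V$. Any sequence of $d$-planes meeting a fixed bounded set has a convergent subsequence.

\begin{definition}[Flat point]
A point $p\in\Sigma$ is flat if $\Sigma\cap B(p,r)=M_p\cap B(p,r)$ for some $r>0$ and some plane $M_p$.
\end{definition}

\section{Flatness of models with a conservative projection}\label{sec:flat}

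\begin{theorem}\label{th:main}
Let $P$ be a locally Lipschitz conservative projection onto $\Sigma\subset\bR^N$.
\begin{enumerate}
\item The flat points form a dense, relatively open subset of $\Sigma$.
\item If a relatively open subset of $\Sigma$ is a topological manifold without boundary, all its points are flat.
\item Let $M=p+T$ be a plane, and let $U\subset\Sigma\cap M$ be relatively open in both $\Sigma$ and $M$. Then $P=P_M^\perp$ on the whole cylinder $\overline U+T^\perp$.
\end{enumerate}
\end{theorem}

In this section $P$ is as in the theorem. We first treat the smooth parts of $\Sigma$, with the method of characteristics and a focal point argument in the spirit of~\cite{HN}.

\begin{lemma}\label{lem:smooth}
Let $\bR^N=E\oplus F$ be an orthogonal decomposition, $Q$ an open ball of $E$, and $h:Q\to F$ a map with a locally Lipschitz derivative. Suppose the graph $U$ of $h$ is a relatively open subset of $\Sigma$. Then $h$ is affine, and $P(\xi+\nu)=\xi$ for all $\xi\in U$ and all $\nu$ normal to $U$ at $\xi$.
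\end{lemma}

\begin{proof}
Fix $\xi$ and $\nu$. For $z$ in the open set $W=P^{-1}(U)$, let $b(z)$ be the orthogonal projection of $\nu$ onto the normal space of $U$ at $P(z)$. The field $b$ is locally Lipschitz. For a.e.\ $z\in W$, the matrix $J_P(z)$ is symmetric and its range is tangent to $U$ at $P(z)$, so $J_P(z)b(z)=0$.

The local flow of $b$ is locally bi-Lipschitz, so it preserves null sets. By Fubini's theorem, $P$ is constant along almost every trajectory, and by continuity along every trajectory. The trajectory from $\xi$ is therefore $s\mapsto\xi+s\nu$. It exists for all $s$ because it stays in the closed set $P^{-1}(\xi)\subset W$. This gives $P(\xi+\nu)=\xi$.

For $t\in F$, the vector $(J_h(q)^T(h(q)-t),\,t-h(q))$ is normal to $U$ at $(q,h(q))$. Hence
\begin{equation}
P(X_t(q),t)=(q,h(q)),\qquad\text{where } X_t(q)=q+J_h(q)^T(h(q)-t).
\end{equation}
Let $q$ be a point where $h$ is twice differentiable. As $P$ is locally Lipschitz, the matrix
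\begin{equation}
J_{X_t}(q)=I+J_h(q)^TJ_h(q)+\sum_i(h_i(q)-t_i)\nabla^2h_i(q)
\end{equation}
is injective for every $t\in F$. But if $G$ is positive definite and $S\neq0$ is symmetric, $G+sS$ is singular for some real $s$. So every $\nabla^2h_i(q)$ vanishes. This holds for a.e.\ $q$, hence $J_h$ is constant.
\end{proof}

The range of a Lipschitz idempotent map need not have any smooth part, so the main step is to produce one. We use the following case of~\cite[Theorem 4 and Definitions 1.3--1.6]{JP} (numbering of the arXiv version).

\begin{theorem}[Jerrard and Pakzad]\label{th:JP}
Let $O\subset\bR^N$ be bounded and open, and $1\le k\le N-1$. Suppose $\nabla\phi$ is locally Lipschitz on $O$ and $\rank\nabla^2\phi\le k$ a.e. Then $O$ is a disjoint union of sets $S_0,\dots,S_k$ such that, for each $j$:
\begin{itemize}
\item $O_j=S_0\cup\dots\cup S_j$ is open;
\item every $z\in S_j$ lies in an $(N-j)$-plane $L$ such that $\nabla\phi$ is constant on the connected component of $z$ in $L\cap O_j$.
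\end{itemize}
\end{theorem}

We say that a plane $L$ through $p\in\Sigma$ is \emph{collapsed at $p$} if $P=p$ on a neighborhood of $p$ in $L$.

\begin{proposition}\label{prop:criterion}
Let $p\in\Sigma$ and $0\le k\le N$. Suppose that
\begin{enumerate}
\item[(a)] $\rank J_P\le k$ a.e.\ in a neighborhood of $p$;
\item[(b)] if $(N-k)$-planes $L_n$ converge to a plane collapsed at $p$ and $\varepsilon>0$, then $L_n$ meets $\Sigma\cap B(p,\varepsilon)$ for all large $n$.
\end{enumerate}
Then $p$ is flat.
\end{proposition}

\begin{proof}
If $k=0$, then $P$ is constant near $p$, so $p$ is isolated in $\Sigma$. If $k=N$, then (b) says that $p$ is interior to $\Sigma$. In both cases $p$ is flat, so we suppose $1\le k\le N-1$.

\medskip\noindent\emph{Step 1: no plane of dimension larger than $N-k$ is collapsed at $p$.}
Such a plane would contain an $(N-k)$-plane $L$ through $p$, and translates $L_n\to L$ that miss $p$. By (b), some $L_n$ would contain a point $x\in\Sigma$ so close to $p$ that $x=P(x)=p$, a contradiction.

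\medskip\noindent\emph{Step 2: saturated sets contain leaves.}
Let $\Omega$ be any ball centered at $p$ on which (a) holds. A \emph{leaf} is a non-empty set $L\cap\Omega$ on which $P$ is constant, where $L$ is an $(N-k)$-plane. An open set $O\subset\Omega$ is \emph{saturated} if it contains every segment of $\Omega$ that meets $O$ and on which $P$ is constant. We claim that if $O$ is saturated and $p\in\overline O$, then $O$ contains leaves $L_n\cap\Omega$ such that $L_n$ converges to a plane collapsed at $p$.

Apply Theorem~\ref{th:JP} in $O$, and let $j$ be the largest index such that $p\in\overline{S_j}$. Choose a ball $\Omega'\subset\Omega$ centered at $p$ with $O\cap\Omega'\subset O_j$, taking $\Omega'=\Omega$ if $j=k$. Let $z_n\in S_j\cap\Omega'$ tend to $p$, and let $L_n$ be the corresponding $(N-j)$-planes.

Suppose that $L_n\cap\Omega'\not\subset O_j$. Then there is $z'\in L_n\cap\Omega'$ with $[z_n,z')\subset O_j$ and $z'\notin O_j$. The map $P$ is constant on $[z_n,z']$, so saturation gives $z'\in O\cap\Omega'\subset O_j$, which is absurd. Thus $L_n\cap\Omega'\subset O_j$, and $P$ is constant on this convex set. A subsequence of $(L_n)$ converges to an $(N-j)$-plane collapsed at $p$. Step~1 gives $j=k$, which proves the claim.

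\medskip\noindent\emph{Step 3: near $p$, $P$ is the orthogonal projection onto $\Sigma$.}
We have $\nabla g=0$ on $\Sigma$. Any two points of $\Sigma$ are joined by a Lipschitz path in $\Sigma$, namely the image of a segment by $P$. So, after subtracting a constant, $g=0$ on $\Sigma$. Define
\begin{equation}
u(z)=g(z)-\tfrac12\|z-P(z)\|_2^2.
\end{equation}
This continuous function vanishes on $\Sigma$. It is constant on any segment where $P$ has a constant value $\xi$, since $\nabla g(z)=z-\xi$ there. Hence $O=\{z\in\Omega:u(z)\ne0\}$ is saturated and does not meet $\Sigma$. By Step~2 and (b), $p\notin\overline O$.

Choose $r>0$ such that (a) holds and $u=0$ on $B(p,2r)$. From now on $\Omega=B(p,r)$. On $B(p,2r)$, the function $\sqrt{2g}=\|\nabla g\|_2$ has a gradient of norm $1$ wherever it is positive, so it is $1$-Lipschitz. Let $z\in\Omega$ and let $x$ be a nearest point to $z$ in $\Sigma$. Then $x\in B(p,2r)$, so $g\le\frac12\|\cdot-x\|_2^2$ on $B(p,2r)$. Equality holds at $z$, because $\|z-P(z)\|_2\ge\|z-x\|_2$. The two gradients thus agree at $z$, that is, $P(z)=x$.

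So $P(z)$ is the unique nearest point to $z$ for all $z\in\Omega$. In particular each \emph{fiber} $\{z\in\Omega:P(z)=\xi\}$ is convex, as an intersection of $\Omega$ with half-spaces.

\medskip\noindent\emph{Step 4: the fibers passing near $p$ are leaves.}
There is $\rho\in(0,r/2)$ with the following property:
\begin{quote}
$(*)$ if an $(N-k)$-plane $L$ meets $B(p,\rho)$ and $P$ has a constant value $\xi$ on $L\cap B(p,r/2)$, then $\xi\in L$.
\end{quote}
Indeed, a plane violating $(*)$ cannot meet $\Sigma\cap B(p,r/2)$, since $P$ fixes $\Sigma$. If such planes existed for arbitrarily small $\rho$, a sequence of them would converge to a plane collapsed at $p$, contradicting (b).

Let $L\cap\Omega$ be a leaf that meets $B(p,\rho)$, with value $\xi$. Suppose $P(z')=\xi$ for some $z'\in\Omega\setminus L$. For small $s>0$, the plane $L'=(1-s)L+sz'$ is disjoint from $L$, meets $B(p,\rho)$, and satisfies
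\[
L'\cap B(p,r/2)\subset(1-s)(L\cap\Omega)+sz'.
\]
By convexity of the fiber, $P=\xi$ on this set. Then $(*)$ gives $\xi\in L\cap L'$, a contradiction. So every leaf meeting $B(p,\rho)$ is a whole fiber.

Let $Z$ be the union of the leaves that meet $\overline{B(p,\rho/2)}$. It is a union of fibers, and it is closed in $\Omega$ by compactness of the planes and continuity of $P$. So $\Omega\setminus Z$ is saturated. It contains no leaf meeting $B(p,\rho/2)$, so by Step~2, $Z$ is a neighborhood of $p$. Therefore the fiber of each $\xi\in\Sigma$ near $p$ is a leaf $(\xi+V_\xi)\cap\Omega$. Moreover $V_\xi\to V_p$ as $\xi\to p$, since any limit defines a leaf through $p$, which must be the fiber of $p$.

\medskip\noindent\emph{Step 5: conclusion.}
We argue as for sets of positive reach~\cite{federer}. Let $\xi\in\Sigma$ be near $p$ and $v\in V_\xi$ with $\|v\|_2=r/2$. As $\xi$ is the nearest point to $\xi+v$, we have $2\ls v,x-\xi\rs\le\|x-\xi\|_2^2$ for all $x\in\Sigma$. Hence
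\begin{equation}\label{eq:reach}
\|P^\perp_{V_\xi}(x-\xi)\|_2\le\|x-\xi\|_2^2/r.
\end{equation}
Let $F=V_p$ and $E=F^\perp$. For small $\varepsilon$, \eqref{eq:reach} and $V_\xi\to F$ give $\|P_F^\perp(x-\xi)\|_2\le\frac12\|x-\xi\|_2$ for $x,\xi\in\Sigma\cap B(p,\varepsilon)$. So this set is the graph of a Lipschitz map $h$ from a subset of $E$ to $F$. By (b), applied to translates of $p+F$, this subset contains an open ball $Q$ centered at $P_E^\perp p$.

Shrink $Q$ if necessary. For $q\in Q$ and $\xi=(q,h(q))$, the space $V_\xi^\perp$ is then the graph of a linear map $K_q:E\to F$ of norm at most $1$. By~\eqref{eq:reach}, there is $C$ such that
\begin{equation}
\|h(q')-h(q)-K_q(q'-q)\|_2\le C\|q'-q\|_2^2\qquad(q,q'\in Q).
\end{equation}
Thus $J_h(q)=K_q$. For $q'$ near $q$ and $\|w\|_2=\|q'-q\|_2$, apply this bound to the pairs $(q,q')$, $(q,q'+w)$ and $(q',q'+w)$. We get $\|(K_{q'}-K_q)w\|_2\le6C\|w\|_2^2$, so $J_h$ is locally Lipschitz. By Lemma~\ref{lem:smooth}, $h$ is affine on $Q$.
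\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Item 3 follows from Lemma~\ref{lem:smooth}, applied to small balls of $U$, and from the continuity of $P$.

\medskip\noindent\emph{Item 1.}
Openness is clear. Let $U\subset\Sigma$ be non-empty and relatively open, and let $k$ be the essential maximum of $\rank J_P$ on the open set $W=P^{-1}(U)\supset U$. Choose $z_0\in W$ where $P$ is differentiable and $H=J_P(z_0)$ is symmetric of rank $k$. The point $p=P(z_0)\in U$ satisfies (a). We check (b).

Let $T$ be the range of $H$, so that $H$ restricts to an invertible map of $T$. For $w\in T$, set
\begin{equation}\label{eq:Gamma}
\Gamma(w):=P(z_0+H^{-1}w)=p+w+o(\|w\|_2).
\end{equation}
As $P$ fixes $\Gamma(w)\in\Sigma$ and is Lipschitz near $p$, we get $P(p+w)=p+w+o(\|w\|_2)$. So any $(N-k)$-plane $p+V$ collapsed at $p$ satisfies $V\cap T=\{0\}$, that is, $\bR^N=T\oplus V$.

Let $L_n=a_n+V_n$ converge to $p+V$. For large $n$, the linear projection $\pi_n$ onto $T$ along $V_n$ is defined, and it converges to the projection $\pi$ along $V$. For small $\varepsilon$, on the ball $\{w\in T:\|w\|_2\le\varepsilon\}$, we have $\Gamma(w)\in B(p,2\varepsilon)$ and $\|w-\pi(\Gamma(w)-p)\|_2\le\varepsilon/2$. For large $n$, the map $w\mapsto w-\pi_n(\Gamma(w)-a_n)$ thus sends this ball to itself. At a fixed point, given by Brouwer's theorem, $\Gamma(w)\in L_n$. So (b) holds and $p$ is flat. Note also that $k\le\dim M_p$, by~\eqref{eq:Gamma}.

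\medskip\noindent\emph{Item 2.}
It suffices to consider a relatively open $U\subset\Sigma$ homeomorphic to $\bR^d$, with $d\ge1$. By invariance of dimension, $\dim M_x=d$ at every flat point $x\in U$. The proof of item~1 then shows that $\rank J_P\le d$ a.e.\ in $P^{-1}(U)$, and that $U$ has a flat point. Let $M$ be its plane and $T$ the direction of $M$. The set $G$ of flat points $x\in U$ with $M_x=M$ is open in $U$ and in $M$. We show that $G=U$.

Otherwise, by connectedness, there is $p'\in(U\cap\overline G)\setminus G$. Take $c\in G$ close to $p'$, and let $p$ be a nearest point to $c$ in $M\setminus G$. Then $B_0=M\cap B(c,\|p-c\|_2)$ is contained in $G$. Since $p\in\overline{B_0}\subset\Sigma$ and $\|p-p'\|_2\le2\|c-p'\|_2$, we have $p\in U$ if $c$ is close enough to $p'$. By item~3,
\begin{equation}\label{eq:cyl}
P=P_M^\perp\quad\text{on }\overline{B_0}+T^\perp.
\end{equation}

We check (b) at $p$ with $k=d$. Let $p+V$ be an $(N-d)$-plane collapsed at $p$, and let $v\in V$, with its sign chosen so that $\ls v,c-p\rs\ge0$. As $s\to0^+$, the point $p+sv$ is at distance $O(s^2)$ from the cylinder in~\eqref{eq:cyl}. Hence $p=P(p+sv)=p+sP_T^\perp v+O(s^2)$. It follows that $V=T^\perp$.

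Let $\Delta\subset U\cap B(p,\varepsilon)$ be a closed coordinate ball around $p$, and define $f:\Delta\to T$ by $f(x)=P_T^\perp(x-p)$. By~\eqref{eq:cyl}, any $x\in\Sigma$ with $P_M^\perp x\in\overline{B_0}$ satisfies $x=P_M^\perp x$. So $f$ vanishes only at $p$. Likewise, for $x'\in B_0$ near $p$, the value $x'-p$ has the single preimage $x'$, near which $f$ is a local homeomorphism. The Brouwer degree therefore satisfies
\[
\deg(f,\Delta,0)=\deg(f,\Delta,x'-p)=\pm1.
\]
If $L_n=a_n+V_n\to p+T^\perp$ and $\pi_n$ is the projection onto $T$ along $V_n$, the maps $x\mapsto\pi_n(x-a_n)$ converge to $f$ uniformly on $\Delta$. For large $n$ they have a zero, which is a point of $L_n\cap\Delta$. This is (b).

So $p$ is flat. The $d$-plane $M_p$ contains an open subset of $B_0$, hence $M_p=M$ and $p\in G$, a contradiction.
\end{proof}

\section{Consequences for RED}

For the usual low-dimensional models, only the affine case remains.

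\begin{corollary}\label{cor:models}
Let $\Sigma$ be a topological manifold without boundary, or a real algebraic set. If $P$ is a locally Lipschitz conservative projection onto $\Sigma$, then $\Sigma$ is a plane and $P=P_\Sigma^\perp$.
\end{corollary}

\begin{proof}
If $\Sigma$ is a manifold, all its points are flat and $p\mapsto M_p$ is locally constant. By connectedness, $\Sigma$ is an open and closed subset of a single plane, so it is this plane. Item~3 identifies $P$.

Let $\Sigma$ be algebraic of dimension $d$ (see~\cite{BCR} for the standard facts used here). It has a non-empty relatively open subset that is a $d$-manifold, hence a flat point whose plane $M$ has dimension $d$. The polynomials defining $\Sigma$ vanish on an open subset of $M$, so $M\subset\Sigma$. Having dimension $d$, $M$ is an irreducible component of $\Sigma$. Removing the other components leaves a dense subset $U$ of $M$, relatively open in $M$ and in $\Sigma$. By item~3, $P=P_M^\perp$ on $\bR^N$.
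\end{proof}

This covers sparse vectors, finite unions of subspaces and matrices of bounded rank. It also covers the range of any generator that is a topological embedding of $\bR^d$, even a piecewise affine one. Unless such a model is a plane, no locally Lipschitz projection fixing it makes~\eqref{eq:RED} a gradient descent.

The obstruction appears even when recovery is easy. Let $\Sigma$ be the graph of a non-affine $\ell$-Lipschitz map $h:\bR^m\to\bR^{N-m}$ with $\ell<1$, and let $A(q,t)=q$. The projection $P(q,t)=(q,h(q))$ is Lipschitz and $\delta_\Sigma(A^TA)\beta_\Sigma(P)\le\ell$, so the linear recovery guarantee of~\cite{TAG} applies. Yet $\Sigma$ has no locally Lipschitz conservative projection.

One may try to project onto a larger set. The next result bounds the cost in measurements.

\begin{corollary}\label{cor:meas}
Let $P$ be a locally Lipschitz conservative projection onto $\Sigma$ with $\beta=\beta_\Sigma(P)<\infty$, and let $A\in\bR^{m\times N}$ be injective on $\Sigma$. For every $p\in\Sigma$, there is a linear subspace $T$ of dimension at most $m$ such that
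\begin{equation}\label{eq:cone}
\|x-p\|_2\le\beta\|P_T^\perp(x-p)\|_2\quad\text{for all }x\in\Sigma.
\end{equation}
In particular, if $\Sigma$ contains $0,e_1,\dots,e_N$, then $m\ge N/\beta^2$.
\end{corollary}

\begin{proof}
Let $p$ be flat, with $M_p=p+T$. Then $A$ is injective on $T$, so $\dim T\le m$. For $x\in\Sigma$, item~3 shows that $z=x-P_T^\perp(x-p)$ satisfies $P(z)=p$, and the restricted Lipschitz property gives~\eqref{eq:cone}. A general $p$ is a limit of flat points, and we take a limit of their subspaces along a subsequence. Finally, with $p=0$, we get $N\le\beta^2\sum_i\|P_T^\perp e_i\|_2^2\le\beta^2m$.
\end{proof}

Both continuity and conservativeness matter here. Two measurements identify the $1$-sparse vectors. Hard thresholding onto them has $\beta\le2$ and is a gradient a.e., but it is discontinuous. Soft thresholding at the level of the second largest magnitude is a $\sqrt2$-Lipschitz projection onto them, but it is not a gradient.

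Flatness cannot be improved to convexity, and the flat pieces need not lie in a common plane of low dimension. This remains so under the most favorable constants $\delta$ and $\beta$.

\begin{proposition}\label{prop:example}
Let $N\ge3$ and $\varepsilon>0$. There are a set $\Sigma\subset\bR^N$, a $(1+\varepsilon)$-Lipschitz conservative projection onto $\Sigma$ and $A\in\bR^{2\times N}$ such that $\delta_\Sigma(A^TA)\le\varepsilon$, $\Sigma$ is contained in a finite union of $2$-planes, and the affine hull of $\Sigma$ is $\bR^N$. In particular $\Sigma$ is not convex.
\end{proposition}

\begin{proof}
Choose a basis $v_2,\dots,v_N$ of $e_1^\perp$ made of unit vectors with $\|v_i-e_2\|_2\le\varepsilon$. Choose non-zero smooth functions $w_i:\bR\to[0,\infty)$ with disjoint compact supports and $|w_i'|\le\frac12$. Set
\begin{equation}
\Sigma=\bigcup_{i=2}^N\{se_1+tv_i:|t|\le w_i(s)\},\qquad
\phi(z)=\tfrac12z_1^2+\sum_{i=2}^N\chi\big(w_i(z_1),\ls v_i,z\rs\big),
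\end{equation}
where $\chi(w,t)=\frac12t^2-(|t|-w)_+^2+\frac12(|t|-2w)_+^2$. The function $\chi$ has a Lipschitz gradient on $[0,\infty)\times\bR$, and both $\chi$ and its gradient vanish for $w=0$.

Let $P=\nabla\phi$ and $s=z_1$. If all $w_i(s)$ vanish, $P(z)=se_1\in\Sigma$. Otherwise exactly one $w_i(s)$ is positive. With $t=\ls v_i,z\rs$ and $c=\min((|t|-w_i(s))_+,w_i(s))$, we find
\begin{equation}
P(z)=\big(s+2cw_i'(s)\big)e_1+\sign(t)\big(\min(|t|,w_i(s))-c\big)v_i.
\end{equation}
The coefficient of $v_i$ has modulus at most $w_i(s)-c$, while $w_i(s+2cw_i'(s))\ge w_i(s)-c/2$. So $P(z)\in\Sigma$. If $z\in\Sigma$, then $c=0$ and $P(z)=z$.

Almost everywhere, $J_P$ differs from $e_1e_1^T+\tau v_iv_i^T$, for some $i$ and $\tau\in\{-1,0,1\}$, by a matrix of norm $O(\|w_i'\|_\infty+\|w_iw_i''\|_\infty)$. After multiplying the $w_i$ by a small constant, $P$ is $(1+\varepsilon)$-Lipschitz.

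Let $Az=(z_1,z_2)$, and let $x=se_1+tv_i$ and $x'=s'e_1+t'v_j$ be in $\Sigma$. If $i=j$ or $tt'=0$, then $\|(I-A^TA)(x-x')\|_2\le\varepsilon|t-t'|\le\varepsilon\|x-x'\|_2$. Otherwise $w_i(s')=w_j(s)=0$, so $|t|+|t'|\le|s-s'|$, and the same norm is at most $\varepsilon(|t|+|t'|)\le\varepsilon\|x-x'\|_2$.
\end{proof}

\section{On approximate projections}

A trained denoiser $D$ is not an exact projection. This is modeled in~\cite{JTA} by a uniform bound $\|D-P_\Sigma\|_2\le\eta$, where $P_\Sigma$ is restricted Lipschitz and possibly discontinuous, and the recovery bound then contains a term proportional to $\eta$. The theorem of~\cite{TA} has a similar term. How small can $\eta$ be if $D$ is conservative?

Let $A\ne0$, $F=\ker A$, $E=F^\perp$ and $\delta=\delta_\Sigma(\mu A^TA)<1$. For $v\in\Sigma-\Sigma$, we have $P_F^\perp v=P_F^\perp(I-\mu A^TA)v$, so $\|P_F^\perp v\|_2\le\delta\|v\|_2$. Hence
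\begin{equation}
\Sigma=\{q+h(q):q\in Q\},\qquad Q=P_E^\perp\Sigma,
\end{equation}
where $h:Q\to F$ is $\ell$-Lipschitz with $\ell=\delta/\sqrt{1-\delta^2}$. We consider the case where $Q$ contains a ball, so that the dimension of the model equals the rank of $A$. No Lipschitz bound on $D$ is assumed.

\begin{theorem}\label{th:approx}
Let $P_\Sigma$ be a generalized projection onto $\Sigma$, let $\beta=\beta_\Sigma(P_\Sigma)<\infty$, and suppose $\gamma:=1-\beta\ell>0$. Let $D=\nabla\phi$, with $\phi\in C^1(\bR^N)$, satisfy $\|D(z)-P_\Sigma(z)\|_2\le\eta$ for all $z$. Suppose $Q$ contains the closed ball of $E$ with center $q_0$ and radius $R>0$. Then, for all $q\in E$ with $\|q\|_2+2\eta\le\gamma R/4$,
\begin{equation}\label{eq:approx}
\|h(q_0+q)+h(q_0-q)-2h(q_0)\|_2\le\frac{4\eta}{\sqrt{1-\delta^2}}+\frac{8(\|q\|_2+2\eta)^3}{\gamma^2R^2}.
\end{equation}
\end{theorem}

The function $\phi$ approximately solves a Hamilton--Jacobi equation with Hamiltonian $-h$. As in Hopf's formula~\cite{hopf}, its partial Legendre transform evolves almost linearly, while it must remain convex. The proof localizes this idea.

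\begin{proof}
By a limiting argument we may suppose $\eta>0$. After translations, $q_0=0$, $h(0)=0$ and $\phi(0)=0$. As $\Sigma$ has at least two points, $\beta\ge1$, so $\ell<1$. Set
\[
\eta'=\eta\sqrt{1+\ell^2}=\frac{\eta}{\sqrt{1-\delta^2}}\le\sqrt2\,\eta,\qquad\sigma=\|q\|_2+2\eta,\qquad s_*=\frac{\gamma R^2}{8\sigma}.
\]
Fix a unit vector $\nu\in F$. Let $a=\ls\nu,h\rs$, and $f_s(x)=\phi(x+s\nu)$ for $x\in E$. Every value of $D$ is within $\eta$ of the graph of $h$. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:HJ}
|\partial_sf_s(x)-a(\bar q)|\le\ell\|\nabla f_s(x)-\bar q\|_2+\eta'\qquad(x\in E,\ s\in\bR,\ \bar q\in Q).
\end{equation}
For $x\in E$ with $\|x\|_2\le R$, the restricted Lipschitz property at $x+h(x)$ gives $\|\nabla f_0(x)-x\|_2\le\beta\ell\|x\|_2+\eta$. Integrating along $[0,x]$, we obtain
\begin{equation}\label{eq:well}
f_0(x)\ge\tfrac\gamma2\|x\|_2^2-\eta\|x\|_2.
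\end{equation}

Consider the continuous field $b^0_s=\nabla f_s/\max(\|\nabla f_s\|_2,\eta/2)$. By~\eqref{eq:HJ} with $\bar q=0$, we have $\partial_sf_s+\ls b_s^0,\nabla f_s\rs\ge-\eta'-\eta/2>-2\eta$. Mollifying $b^0$ gives a smooth field $b$ with $\|b\|_2\le1$ and
\begin{equation}\label{eq:flow}
\partial_sf_s(x)+\ls b_s(x),\nabla f_s(x)\rs\ge-2\eta\qquad(0\le s\le s_*,\ \|x\|_2\le R+s_*).
\end{equation}
Its flow $\Phi_s$ consists of diffeomorphisms of $E$, with $\|\Phi_s(x)-x\|_2\le s$. For $0\le s\le s_*$, define
\begin{equation}
\psi_s(\bar q)=\max_{\|x\|_2\le R}\big[\ls\bar q,\Phi_s(x)\rs-f_s(\Phi_s(x))\big].
\end{equation}
This function is convex in $\bar q$ and Lipschitz in $s$.

Fix $\bar q\in\{0,q,-q\}$. By~\eqref{eq:well}, $0\le\psi_0(\bar q)\le\sigma^2/(2\gamma)$. By~\eqref{eq:well} and~\eqref{eq:flow}, on the sphere $\|x\|_2=R$ the bracket is at most
\[
\|q\|_2(R+s)-\tfrac\gamma2R^2+\eta R+2\eta s=\sigma(R+s)-\tfrac\gamma2R^2-\eta R\le-\tfrac\gamma8R^2-\eta R.
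\]
As long as $\psi_s(\bar q)$ stays above this last value, every maximizer $x$ is interior, so $\nabla f_s(\Phi_s(x))=\bar q$. The derivative in $s$ of the bracket at such an $x$ is $-(\partial_sf_s)(\Phi_s(x))$, which is within $\eta'$ of $-a(\bar q)$ by~\eqref{eq:HJ}. It equals the derivative of $s\mapsto\psi_s(\bar q)$ wherever the latter exists. Integrating, we get
\begin{equation}\label{eq:linear}
|\psi_s(\bar q)-\psi_0(\bar q)+sa(\bar q)|\le s\eta'.
\end{equation}
In turn, \eqref{eq:linear} gives $\psi_s(\bar q)\ge-s\sigma\ge-\gamma R^2/8$. By continuity, \eqref{eq:linear} therefore holds on all of $[0,s_*]$. Convexity now yields
\[
0\le\psi_{s_*}(q)+\psi_{s_*}(-q)-2\psi_{s_*}(0)\le\frac{\sigma^2}{\gamma}-s_*\big(a(q)+a(-q)\big)+4s_*\eta'.
\]
We divide by $s_*$ and take the supremum over $\nu$.
\end{proof}

Curvature thus imposes an error that no size of network can remove. Suppose that, for some unit vector $v\in E$, the left-hand side of~\eqref{eq:approx} at $q=tv$ is at least $\kappa t^2$ for $0\le t\le\gamma R/8$. Then
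\begin{equation}
\eta\ge2^{-18}\gamma^4\kappa^3R^4.
\end{equation}
Indeed, as $\ell<1$, we have $\kappa t\le2$ on this interval, so it contains $t=\kappa\gamma^2R^2/128$. If $\eta\le t/2$, then~\eqref{eq:approx} gives $\kappa t^2\le4\sqrt2\,\eta+\kappa t^2/2$. Otherwise $\eta>t/2\ge\kappa t^2/4$. In both cases $\eta\ge\kappa t^2/16$.

When $Q=E$, we can let $R\to\infty$, and all second differences of $h$ are bounded by $4\eta'$. The constant $4$ is optimal, as shown by $h(q)=\eta\cos(\omega q)$, $P_\Sigma(q,t)=(q,h(q))$ and $D(q,t)=(q,0)$ with $\omega\to0$. Following Hyers~\cite{hyers}, consider the $\ell$-Lipschitz maps $q\mapsto2^{-n}(h(2^nq)-h(0))$. Consecutive terms differ by at most $2^{1-n}\eta'$, so they converge to a map $K$ within $4\eta'$ of $h-h(0)$. The second differences of $K$ vanish, so $K$ is linear. With $A^\dagger$ the pseudo-inverse of $A$, we obtain
\begin{equation}
\|(I+K)A^\dagger Ax+h(0)-x\|_2\le\frac{4\eta}{\sqrt{1-\delta^2}}\quad\text{for all }x\in\Sigma.
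\end{equation}
In this case, a conservative prior of accuracy $\eta$ exists only if an \emph{affine} decoder already recovers the whole model with an error of order $\eta$.

Three questions remain open. Does Theorem~\ref{th:main} hold for conservative projections that are only continuous and restricted Lipschitz? Is there an analogue of Theorem~\ref{th:approx} for curved models of dimension smaller than the rank of $A$? Is the bound $m\ge N/\beta^2$ attained up to a constant factor for each fixed $\beta>1$?

As for the convergence of classical RED raised in~\cite{TA}, Corollary~\ref{cor:models} shows that, for exact projections onto the usual non-linear models, the hypothesis of a potential with a Lipschitz gradient is never satisfied. A proof for these models has to allow a non-smooth potential, or use none.

\end{document}
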